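# How Favorable Is Uncertainty in Unending Sequential Auctions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an unending sequential auction, one item is sold each round, by first-price auction, to unit-demand bidders who keep arriving. Ban (2025) found that patient bidders turn this auction into a posted price, and argued that any form of bidder uncertainty favors the bidders below that price and some of those above it. We determine how far this effect can go. Our bounds hold in every symmetric steady-state equilibrium, with or without price announcements. We assume Poisson arrivals, and a value density on $[0,1]$ that is bounded, bounded away from zero, and differentiable at the posted price.

If waiting costs a bidder at most a fraction $\delta$ of her value per round in expectation, then no bidder gains more than $O(\delta^{1/3})$, and a bidder at a fixed distance from the posted price gains $O(\delta^{2/3})$. Geometric discounting of values shows that neither exponent can be improved.

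Discounting also shows that the gains need not reach any fixed value above the posted price. If the density has non-positive slope at that price, as the uniform density does, each such value loses $\Theta(\delta^{2/3})$ once $\delta$ is small. If the slope is steeply positive, all of them gain. If it is steeply negative, the auctioneer gains. We prove that equilibria under discounting exist when bids are multiples of a small tick and prices are not announced.

## 1 Introduction

A sequential auction sells identical items one at a time. In the classical model (Weber 1981; Milgrom and Weber 2000), the items and the buyers are fixed in advance. Markets for fish, flowers or blockchain space have no last item, and their buyers are continually replaced. Ban (2025) calls these auctions *unending*, and models them with one item per round and a Poisson number of new bidders, with mean $\lambda>1$.

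When bidders can wait forever at no cost, Ban's steady state is a posted price. The price is the threshold $X_{(\lambda)}$ above which one bidder arrives per round on average. *High-value* bidders, those above the threshold, eventually win and pay it. *Low-value* bidders never win.

Ban then adds *bidder uncertainty*: a waiting bidder may be removed, or her value may be discounted. The main message is that uncertainty favors many bidders. Theorem 5 of that paper states, for a general uncertainty model, that there is an $X^*\ge X_{(\lambda)}$ such that all values up to $X^*$ are weakly better off under all sufficiently small uncertainty. The accompanying discussion argues, by continuity, that the gains extend to high-value bidders, and expects the auctioneer to lose.

This leaves three questions. How large can the gain be? Can $X^*$ always be taken strictly above the threshold? Must the auctioneer lose? The second is essential, since low-value bidders have nothing to lose.

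The difficulty is that the equilibria are not known. A bidder who has lost several rounds has learned something about the competition, and may change her bid, so the highest value need not win. Ban regards even uniform discounting as probably intractable. We therefore prove bounds that hold in *every* symmetric steady-state equilibrium, without computing one.

Our results are the following. Values have a density $f$ on $[0,1]$ that is bounded, bounded away from zero, and differentiable at the threshold.

- **A ceiling on the gain.** Suppose waiting costs at most a fraction $\delta$ of the value per round, in expectation. Then nobody gains more than $O(\delta^{1/3})$. The welfare, the revenue, and the utility of each fixed value other than the threshold change by $O(\delta^{2/3})$ (Theorem 1).
- **A matching lower bound.** If values are discounted by the factor $1-\delta$ per round, the threshold bidder gains $\Theta(\delta^{1/3})$ and the welfare loss is $\Theta(\delta^{2/3})$ (Theorem 2).
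- **The gain can stop at the threshold.** Under this discounting, if $f'(X_{(\lambda)})\le0$, every fixed high value *loses* $\Theta(\delta^{2/3})$ as $\delta\to0$. So $X^*\ge X_{(\lambda)}$ cannot be strengthened to a strict inequality, even for uniform values (Theorem 4).
- **Either side can benefit.** Under the same discounting, for small $\delta$, all high-value bidders gain if $f'(X_{(\lambda)})$ is large and positive. The auctioneer gains if it is large and negative (Theorem 4).

The last two results come from one formula (Theorem 3). A high-value bidder's gain is the difference of two terms of order $\delta^{2/3}$, due to the blurring of the threshold and to the value that winners lose while waiting. Most of the work is in showing that rare price crashes and spikes contribute less than these two terms, whatever the equilibrium.

## 2 Literature Review

The model, the posted-price benchmark and the favorability question are due to Ban (2025), who derives a bidding function for memoryless removal but gives no rates for the gains. Kittsteiner, Nikutta and Winter (2004) solved finite sequential auctions with declining values. Said (2012) showed that, with arriving buyers, differences in information between cohorts make sequential second-price auctions inefficient. Lauermann, Merzyn and Virág (2018) study bidders who learn from losing.

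The cube-root scale is known for centrally controlled queues. Kim and Randhawa (2018) showed that dynamic pricing reduces the cost of variability in a system of size $n$ to order $n^{1/3}$. Theorem 2 rests on the same trade-off between queue length and variation in admissions. Here the prices come from bidding, and we also determine who bears the loss. Afèche and Mendelson (2004) analyze priority auctions with multiplicative delay costs, in which each customer bids once. Che and Choi (2025) design optimal mechanisms with waiting costs. Gafni and Yaish (2024) schedule packets with decaying values, without strategic bidding.

Bounding the welfare of all equilibria by a simple deviation is the method of the price-of-anarchy literature. Paes Leme, Syrgkanis and Tardos (2012) and Syrgkanis and Tardos (2012) obtain constant factors for finite sequential auctions, and Hartline, Shah and vonAllmen (2026) study asymptotic efficiency of first-price auctions with large supply. Theorem 1 follows this method, with a deviation designed for a stationary market. We also use the envelope formula of Myerson (1981). That the effect of misallocation on buyers depends on the curvature of demand is familiar from static markets (Bulow and Klemperer 2012).

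Section 3 sets up the model. Section 4 treats general uncertainty, and Section 5 treats discounting. Section 6 discusses the scope of the results. The proofs are in the Appendix.

## 3 Model

Rounds are indexed by the integers. In each round a Poisson number of bidders arrives, with mean $\lambda>1$, and then one item is offered in a first-price auction. The winner leaves the pool.

Initial values are independent, with c.d.f. $F$ and density $f$ on $[0,1]$. The threshold $X=X_{(\lambda)}$ solves $\lambda[1-F(X)]=1$. We assume that $1/\beta\le f\le\beta$ and that $f$ is differentiable at $X$. In particular $X\ge(1-1/\lambda)/\beta$.

**Definition 1 (Uncertainty of Intensity $\delta$).** Each bidder draws a sequence $1=D_0\ge D_1\ge\dots\ge0$ from a common law, independently of everything else. At *age* $k$, that is, $k$ rounds after arriving, a bidder with initial value $x$ has *current value* $xD_k$. She is removed if $D_k=0$. Winning at age $k$ with bid $b$ gives utility $xD_k-b$, and never winning gives $0$. The model has *intensity* $\delta\in(0,1)$ if $\mathbb E[1-D_k]\le\delta k$ for all $k$.

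This is a stationary version of Ban's general uncertainty model, with a normalized parameter. It includes removal with probability $\delta$ per round. It also includes $D_k=(1-\delta)^k$, which we call *discounting*.

In each round a bidder may bid or pass. The admissible bids are either all non-negative reals, or the positive multiples of a tick $\gamma\le\delta$. Ties are broken uniformly at random, by independent lottery numbers. The price $P_t$ is the winning bid of round $t$, or $0$ if nobody bids.

A bidder knows her own history. She may also be shown any fixed function of past prices, such as none of them or all of them. She sees neither the pool nor the losing bids of others. A strategy chooses her action from this information, possibly at random. We assume no monotonicity.

A *steady state* is a stationary run of the auction in which all bidders use the same strategy, and each round's arrivals are independent of the past. We write $P$ for $P_0$. Add to a steady state a *tagged* bidder, who arrives in round $0$ with value $x$. Until she wins she affects nobody, so she faces the prices $P_0,P_1,\dots$ of the run without her.

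**Definition 2 (Equilibrium).** An equilibrium is a steady state whose strategy is optimal for the tagged bidder, for every $x\in[0,1]$.

**Proposition 1 (Existence).** *With discounting, a positive tick and no price announcements, an equilibrium exists.*

The *rate* of a non-negative quantity $\varphi$ attached to bidders is its expected total over one round's arrivals. Suppose $\varphi$ depends only on the bidder's own history and on the prices of the rounds she loses. By the Mecke formula for Poisson processes (Last and Penrose 2017, Theorem 4.1), its rate is
$$\lambda\int_0^1\mathbb E_x[\varphi]\,f(x)\,dx,$$
where $\mathbb E_x$ refers to the tagged bidder. By stationarity, winners may be counted either by their round of arrival or by their round of winning.

**Conventions.** The positive constants $c,C,K$ depend only on $\lambda$ and $\beta$, and $c,C$ may change between occurrences. Limits are taken as $\delta\to0$ with $\lambda$ and $f$ fixed. They are uniform over equilibria, admissible bid sets and announcement rules. A quantity is *negligible* if it is $O(e^{-c'/\delta})$ for some $c'>0$ independent of $\delta$. Integrals without limits are over $[0,1]$.

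## 4 The Unending Auction with General Uncertainty

Fix an equilibrium. Let $\tau$ be the age at which the tagged bidder wins, with $\tau=\infty$ if she never does. Let $Z(x)$ be her expected utility, and put
$$h(x)=\mathbb P_x(\tau<\infty),\qquad a(x)=\mathbb E_x[D_\tau;\ \tau<\infty],\qquad \chi(x)=\mathbf 1\{x>X\}.$$
Thus $0\le a\le h\le1$. Under the posted price $a=h=\chi$, and her utility is $(x-X)_+$. Her *gain from uncertainty* is
$$\Delta(x)=Z(x)-(x-X)_+ .$$

**Observation 1.** *Almost surely, no winner pays more than her current value. The function $a$ is non-decreasing, and*
$$\Delta(x)=\int_0^x(a-\chi).\tag{1}$$

So $\Delta$ is non-negative and non-decreasing on $[0,X]$, and non-increasing on $[X,1]$. The values that do not lose form an interval, which we denote $[0,X^*(\delta)]$.

Let $\iota$ be the probability that a round's item is unsold. Then $\lambda\int hf=1-\iota$, while $\lambda\int\chi f=1$. Define the *waste* $\omega$ and the per-round *welfare loss* $L$ by
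$$\omega=1-\lambda\int af=\iota+\lambda\int(h-a)f,\tag{2}$$
$$L=\lambda\int x(\chi-a)f=X\omega+\lambda\int|x-X|\,|a-\chi|\,f.\tag{3}$$

A bidder who does not know the going price can search for it, by raising her bid every round. Small steps cost time, and large steps cost money. We use a ladder of bids whose steps grow with the square of the distance from $X$. It crosses the whole range of prices in $O(\delta^{-1/3})$ rounds.

**Lemma 1 (Ladder Bidding).** *For every $\varepsilon\in(0,1]$ and every $x$,*
$$Z(x)\ \ge\ \mathbb E(x-P)_+-2\varepsilon\,\mathbb E(P-X)^2-10\,\delta^{2/3}/\varepsilon .$$

Summing this over bidders bounds the welfare loss and the price fluctuations together.

**Theorem 1 (Ceiling on Favorability).** *In every equilibrium of every model of intensity $\delta$:*

1. *$L$, $\omega$ and $\mathbb E(P-X)^2$ are at most $C\delta^{2/3}$.*
2. *$\Delta(x)\le C\delta^{1/3}$ for all $x$.*
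3. *$|\Delta(x)|\le C_f\,\delta^{2/3}/|x-X|$ for $x\ne X$, where $C_f$ depends only on $\lambda$ and $f$.*
4. *The revenue per round satisfies $-\Delta(1)-C\delta^{2/3}\le\mathbb EP-X\le-\Delta(1)$.*

## 5 The Unending Auction with Discounting

From now on $D_k=r^k$, where $r=1-\delta$.

### 5.1 The Ceiling Is Attained

Over $n$ rounds, the high-value arrivals often fall short of the supply by about $\sqrt n$. The spare items stay unsold, go to bidders who were kept waiting, or go to low-value bidders. The first two outcomes are waste. The third raises the threshold bidder's utility, by (1). Theorem 1 limits both quantities, and each limit forces the other quantity to be large.

**Theorem 2 (Lower Bound).** *With discounting and sufficiently small $\delta$, every equilibrium has*
$$\Delta(X)\ge c\,\delta^{1/3},\qquad \omega\ge c\,\delta^{2/3},\qquad L\ge c\,\delta^{2/3}.$$

### 5.2 Crashes and Spikes

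Theorem 1 allows the price to be far from $X$ with probability of order $\delta^{2/3}$. That is the order of the gains whose sign we want, so we need more. We test the equilibrium with a second deviation, in which a bidder refuses to bid below some level $p$.

**Definition 3 (Late Bidders).** Let $p,\varepsilon\in(0,1)$, and let $k_0\ge0$ be an integer. A bidder is *$(p,\varepsilon,k_0)$-late* if, at some age $k\ge k_0$, the price is below $p$, her current value is at least $p+\varepsilon$, and $\tau>k+\varepsilon/\delta$.

A late bidder has passed up a good price and then waited a long time. In equilibrium, this loss must be balanced by occasions on which she pays less than $p$.

**Lemma 2 (Late Bidders and Low Prices).** *Let $\delta\le\varepsilon/2$, and let $b$ denote the tagged bidder's winning bid. The rate of $(p,\varepsilon,k_0)$-late bidders is at most*
$$\frac{2\lambda}{\varepsilon^2}\int\mathbb E_x\big[p+\delta-b;\ b<p,\ k_0\le\tau<\infty\big]f(x)\,dx .$$

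A single price well below $X$ makes order $1/\delta$ bidders late. By the lemma, such a price can occur only if still lower prices occur with comparable probability. Since prices are non-negative, this unravels.

**Proposition 2 (No Crashes).** *For fixed $\eta\in(0,X)$, the probability $\mathbb P(P<X-\eta)$ is negligible. In particular, $\iota$ is negligible.*

It follows that an old bidder saves little by passing up a price just above $X$. Call a bidder *$(\eta,\varepsilon)$-stalled* if she is $(X+\eta,\varepsilon,\lceil\varepsilon/\delta\rceil)$-late.

**Corollary 1 (Few Stalled Bidders).** *For fixed $0<\eta<\min(X,1-X)$ and $\varepsilon\in(0,1)$, the rate of $(\eta,\varepsilon)$-stalled bidders is at most $C\eta\,\varepsilon^{-3}\delta^{2/3}$, plus a negligible term.*

The factor $\eta$ is what we need. A long spell of high prices requires a large backlog. That backlog was already present the last time the price was near or below $X$, and many of its members were then stalled.

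**Proposition 3 (No Long Spikes).** *For fixed $\eta\in(0,1-X)$ and $\varepsilon\in(0,1)$,*
$$\mathbb P\big(P_t\ge X+\eta\ \text{ for all }0\le t<\lceil\varepsilon/\delta\rceil\big)=o(\delta^{2/3}).$$

**Proposition 4 (Sharpness of the Threshold).** *For fixed $u>0$,*
$$\int_{|x-X|>u}|h-\chi|\,dx=o(\delta^{2/3}).$$

### 5.3 Who Gains from Discounting?

Define
$$S=\int|z-X|\,|h(z)-\chi(z)|\,dz,\qquad V(x)=\int_0^x(h-a).$$
The first measures how blurred the threshold is. The second measures the discounting suffered by winners with values below $x$.

**Theorem 3 (The Gain of a High-Value Bidder).** *With discounting, for each fixed $x\in(X,1]$, every equilibrium satisfies*
$$\Delta(x)=\frac{f'(X)}{f(X)}\,S-V(x)+o(\delta^{2/3}).\tag{4}$$
*Moreover, for sufficiently small $\delta$,*
$$c\,\delta^{2/3}\le S\le C\delta^{2/3},\qquad c\,(x-X)\,\delta^{2/3}\le V(x)\le C\delta^{2/3}.$$

By (1), a bidder's utility is the integral of $a$ over the values below hers. Blurring moves items from just above the threshold to just below it. This raises the integral only if bidders are sparser below the threshold than above it. Discounting always lowers the integral.

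**Theorem 4 (Winners and Losers).** *There is a constant $K$, depending only on $\lambda$ and $\beta$, such that every equilibrium with discounting satisfies the following.*

1. *If $f'(X)\le0$, then for each $x\in(X,1]$ and all sufficiently small $\delta$, depending on $x$,*
$$\Delta(x)\le-c\,(x-X)\,\delta^{2/3}.$$
*Consequently $X^*(\delta)\to X$.*
2. *If $f'(X)\ge K$, then for all sufficiently small $\delta$ we have $\Delta(x)\ge\delta^{2/3}$ for every $x\ge X$, and $\mathbb EP\le X-\delta^{2/3}$. Consequently $X^*(\delta)=1$.*
3. *If $f'(X)\le-K$, then $\mathbb EP\ge X+\delta^{2/3}$ for all sufficiently small $\delta$.*

The first case covers uniform and truncated exponential values, for every $\lambda>1$. For the other two, let $X=1-1/\lambda$, take a small $\zeta>0$, and set
$$f(z)=1\pm\tfrac12\sin\frac{2\pi(z-X)}{\zeta}\quad\text{for }|z-X|\le\zeta,\qquad f(z)=1\quad\text{otherwise}.$$
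The threshold is still $X$, and we may take $\beta=2$, while $f'(X)=\pm\pi/\zeta$ is as steep as we wish.

## 6 Discussion

### 6.1 Why Continuity Is Not Enough

Under discounting the threshold bidder gains at least $c\delta^{1/3}$. Since $\Delta$ is $1$-Lipschitz, the values in $[X,X+c\delta^{1/3})$ gain too. In this sense some high-value bidders do benefit, as Ban argued. But the interval depends on $\delta$, and when $f'(X)\le0$ it shrinks to a point. Then no fixed high value benefits from all small amounts of uncertainty.

### 6.2 Removal and Discounting

If bidders are only removed, and never discounted, then $a=h$ and the term $V$ vanishes. Theorem 4 therefore limits the extension of favorability to general uncertainty. It makes no claim about Ban's memoryless removal model. Theorem 1 does cover that model, but we do not claim that it is tight there.

### 6.3 Open Cases

We have not determined the sign of (4) for $0<f'(X)<K$, where it may depend on the equilibrium. Our bounds cover continuous bids and announced prices, but we have proved existence only in the setting of Proposition 1. Unbounded values, such as Ban's power-law example, are outside our assumptions.

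# Appendix

## A Proof of Proposition 1

Let $n$ be the last age with $(1-\delta)^n\ge\gamma$. A *plan* prescribes a pass or an admissible bid of at most $1$ at each age $0,\dots,n$, and passes afterwards. The set $\Pi$ of plans is finite. Without announcements, every strategy of a given value is a mixture of fixed action sequences. Replacing bids above the current value by passes never lowers utility. So, for each value, some plan is optimal among all strategies.

Let $\mathcal M$ be the set of probability measures on $[0,1]\times\Pi$ whose first marginal is $F$. It is convex and weakly compact, and each $\mu\in\mathcal M$ defines a strategy. After $n+1$ consecutive rounds without arrivals, no earlier bidder bids again. Such gaps occur infinitely often in the past, and running the auction from them defines a steady state.

Against this steady state, the utility of value $x$ with plan $j$ has the form $U(x,j;\mu)=x\,a_j(\mu)-c_j(\mu)$. The outcome depends only on the bidders who arrive between the last gap before round $0$ and round $n$. Their number is finite, with a law independent of $\mu$. If $\mu_i\to\mu$, their plans can be coupled to agree with probability tending to $1$. Hence $a_j$ and $c_j$ are continuous.

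The correspondence
$$\mu\mapsto\arg\max_{\nu\in\mathcal M}\int U(x,j;\mu)\,d\nu(x,j)$$
therefore has non-empty convex values and a closed graph. By the fixed point theorem of Glicksberg (1952), it has a fixed point. There, almost every value uses only optimal plans. Assigning optimal plans to the remaining null set of values gives an equilibrium. ∎

## B Proof of Observation 1

Modify the equilibrium strategy by passing whenever it prescribes a bid above the current value, and continuing as if that bid had lost. This never lowers utility, and it strictly raises it whenever the original strategy wins with such a bid. So that event has probability zero. In particular $P\le1$.

Value $x$ can imitate value $y$, so $Z(x)\ge Z(y)+(x-y)a(y)$ for all $x,y$. Thus $Z$ is convex with subgradient $a$, and $a$ is non-decreasing. Since $Z(0)=0$, we have $Z(x)=\int_0^xa$, which gives (1). ∎

## C Proof of Lemma 1

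Let $N=\lceil\delta^{-1/3}\rceil\le2\delta^{-1/3}$. Consider the points
$$X\pm\frac1{\varepsilon j}\quad(1\le j\le N),\qquad X+\frac{i}{\varepsilon N^2}\quad(|i|\le N).$$
The lowest is below $0$ and the highest is above $1$. The central gaps between consecutive points have length at most $\delta^{2/3}/\varepsilon$. A point $p$ in any other gap, with endpoints at distances $1/(\varepsilon(j+1))$ and $1/(\varepsilon j)$ from $X$, lies in a gap of length
$$\frac1{\varepsilon j(j+1)}\le\frac2{\varepsilon(j+1)^2}\le2\varepsilon(p-X)^2 .$$

Keep the positive points and round them up to admissible bids. This gives rungs $\ell_0<\dots<\ell_n$, with $n\le4N$ and $\ell_n>1$. For $p\in[0,1]$, let $p^+$ be the lowest rung strictly above $p$. Then
$$p^+-p\le2\varepsilon(p-X)^2+\delta^{2/3}/\varepsilon+\delta.\tag{5}$$

Let $J\le n$ be the first $k$ such that the bid $\ell_k$ would win round $k$. By stationarity,
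$$\mathbb P(\ell_J>\ell_k)\le\mathbb P(P_k\ge\ell_k)=\mathbb P(P\ge\ell_k)=\mathbb P(P^+>\ell_k).$$
So $\ell_J$ is stochastically dominated by $P^+$, however the prices are correlated.

Let the tagged bidder bid $\ell_k$ at age $k$ as long as $\ell_k\le x$, and pass afterwards. Her utility is at least $(x-\ell_J)_+-(1-D_n)$. Indeed, if she wins she gets $xD_J-\ell_J$. If she does not, then $\ell_J>x$ or $D_n=0$, and the bound is at most $0$. Therefore
$$Z(x)\ge\mathbb E(x-P^+)_+-\delta n\ge\mathbb E(x-P)_+-\mathbb E[P^+-P]-8\delta^{2/3}.$$
Now apply (5). ∎

## D Proof of Theorem 1

*Item 1.* Let $\Gamma(p)=p+\lambda\int(x-p)_+f(x)\,dx$. Then $\Gamma'(p)=\lambda[F(p)-F(X)]$, so on $[0,1]$
$$\Gamma(p)\ge\Gamma(X)+\frac{\lambda}{2\beta}(p-X)^2 .$$
Also $\Gamma(X)=\lambda\int x\chi f$, so the equilibrium welfare is $\Gamma(X)-L$. Welfare is revenue plus bidder utility. By Lemma 1,
$$\Gamma(X)-L=\mathbb EP+\lambda\int Zf\ \ge\ \mathbb E\,\Gamma(P)-2\lambda\varepsilon\,\mathbb E(P-X)^2-10\lambda\delta^{2/3}/\varepsilon .$$
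Taking $\varepsilon=1/(8\beta)$ gives
$$L+\frac\lambda{4\beta}\,\mathbb E(P-X)^2\le80\lambda\beta\,\delta^{2/3}.$$
Both terms on the right of (3) are non-negative. Hence item 1 holds, and also
$$M:=\int|x-X|\,|a-\chi|\,dx\le C\delta^{2/3}.\tag{6}$$

*Item 2.* Splitting the integral at distance $\delta^{1/3}$ from $X$,
$$\Delta(x)\le\Delta(X)=\int_0^Xa\le\delta^{1/3}+M\delta^{-1/3}.$$

*Item 3.* For $x<X$ we have $0\le\Delta(x)\le M/(X-x)$. For $x>X$ we have $0\le\Delta(x)-\Delta(1)\le M/(x-X)$. By (1) and (2),
$$f(X)\Delta(1)=-\frac\omega\lambda+\int(\chi-a)\,(f-f(X)).$$
Since $f$ is bounded and differentiable at $X$, the ratio $|f(z)-f(X)|/|z-X|$ is bounded. So $|\Delta(1)|\le C_f\delta^{2/3}$, and the item follows.

*Item 4.* We have $\mathbb EP=\lambda\int(xa-Z)f$ and $X=\lambda\int\big(x\chi-(x-X)_+\big)f$. Subtracting, and using (1),
$$\mathbb EP-X=-L-\lambda\int\Delta f=-L-\lambda\int(a-\chi)(1-F).$$
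Since $\lambda[1-F(z)]=1+\lambda[F(X)-F(z)]$, this equals
$$-\Delta(1)-L-\lambda\int|a-\chi|\,|F-F(X)|.$$
The last integral lies between $0$ and $\beta M$. Now use item 1 and (6). ∎

## E Proof of Theorem 2

Take a window of $n$ rounds, with $1\le n\le1/\delta$. The number $A$ of high-value arrivals in it is Poisson with mean $n$. Using $n!\le e\,n^{n+1/2}e^{-n}$,
$$\mathbb E(n-A)_+=\frac{e^{-n}n^{n+1}}{n!}\ge\frac{\sqrt n}{e}.$$

At least $(n-A)_+$ items in the window are unsold, are won by low-value bidders, or are won by bidders who arrived before the window. By (1) and (2), the expected number of the first two kinds is
$$n\Big(\iota+\lambda\int_0^Xhf\Big)\le n\big(\omega+\lambda\beta\Delta(X)\big).$$
By stationarity, the expected number of the third kind is $\lambda\int\mathbb E_x[\min(\tau,n);\tau<\infty]f$. This is at most $2\omega/\delta$, because $1-r^k\ge\delta\min(k,n)/2$. Therefore
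$$\frac{\sqrt n}{e}\le\frac{3\omega}{\delta}+\lambda\beta\,n\,\Delta(X).\tag{7}$$

First take $n=\lceil\kappa\delta^{-2/3}\rceil$, with $\kappa$ a large constant. Since $\omega\le C\delta^{2/3}$, the first term on the right of (7) is at most half the left side. Hence $\Delta(X)\ge1/(2e\lambda\beta\sqrt n)\ge c\delta^{1/3}$.

Next take $n=\lfloor\kappa\delta^{-2/3}\rfloor$, with $\kappa$ a small constant. Since $\Delta(X)\le C\delta^{1/3}$, the second term is at most half the left side. Hence $\omega\ge\delta\sqrt n/(6e)\ge c\delta^{2/3}$.

Both choices of $n$ lie in $[1,1/\delta]$ for small $\delta$. Finally, $L\ge X\omega$ by (3). ∎

## F Proof of Lemma 2

Let $\hat p\in[p,p+\delta]$ be the least admissible bid that is at least $p$. Fix $x$, and let $I$ be the set of ages $k\ge k_0$ with $xr^k\ge p+\varepsilon$. The tagged bidder deviates as follows. She simulates her equilibrium strategy, but at ages in $I$ she bids $\hat p$ whenever it prescribes a pass or a lower bid. The simulation is possible because, until she wins, the deviation changes nothing that she observes.

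Let $\tau$ and $b$ refer to the equilibrium strategy. Let $\sigma$ be the first age in $I$ at which the bid $\hat p$ would win, with $\sigma=\infty$ if there is none. On the event $\sigma<\tau$, define
$$\rho=\begin{cases}xr^\sigma-xr^\tau,&\tau<\infty,\\ xr^\sigma-\hat p,&\tau=\infty.\end{cases}$$
In both cases $\rho\ge0$.

If $\sigma<\tau$, the deviation wins at age $\sigma$ and pays $\hat p$, so it gains $\rho-(\hat p-b)\mathbf 1\{\tau<\infty\}$. Otherwise it leaves the winning time unchanged, and raises the payment by at most $(\hat p-b)_+\mathbf 1\{k_0\le\tau<\infty\}$. The deviation is not profitable, so
$$\mathbb E_x[\rho;\ \sigma<\tau]\le\mathbb E_x[(\hat p-b)_+;\ k_0\le\tau<\infty].$$

A late bidder has $\sigma<\infty$ and $\tau-\sigma>\varepsilon/\delta$. For her,
$$\rho\ge\min\{\varepsilon(1-e^{-\varepsilon}),\ \varepsilon-\delta\}\ge\varepsilon^2/2 .$$
Since $b$ is admissible, $b<\hat p$ implies $b<p$. Thus $(\hat p-b)_+\le(p+\delta-b)\mathbf 1\{b<p\}$. Integrating against $\lambda f$ completes the proof. ∎

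## G Proof of Proposition 2

Put $g(p)=\mathbb P(P<p)$, and set
$$\theta=\frac\eta{4\beta},\qquad\varepsilon=\frac{\theta\eta}{32},\qquad n=\Big\lfloor\frac\eta{4\delta}\Big\rfloor .$$
Then $\varepsilon\le\eta/2$, and $\varepsilon/\delta\le\theta n/4$ for small $\delta$.

Consider the bidders who arrive in rounds $-n+1,\dots,0$ with value at least $X-\eta/4$. Their number is Poisson with mean at least $(1+\theta)n$. Outside an event of negligible probability $\nu$, it is at least $(1+\theta/2)n$. At most $n+\varepsilon/\delta$ of them win by round $\varepsilon/\delta$, so at least $\theta n/4$ do not. In round $0$, each has current value at least $X-\eta/4-\delta n\ge X-\eta/2$.

Let $0<p\le X-\eta$. If $P_0<p$, these $\theta n/4$ bidders are $(p,\varepsilon,0)$-late. They arrived within $n$ rounds, so the rate of such late bidders is at least $\frac\theta4(g(p)-\nu)$. By Lemma 2, counting winners by their round of winning, this rate is at most
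$$\frac2{\varepsilon^2}\,\mathbb E[p+\delta-P;\ P<p]=\frac2{\varepsilon^2}\Big(\int_0^pg+\delta g(p)\Big).$$

Let $B=8/(\theta\varepsilon^2)$. For $\delta\le1/(2B)$ we obtain
$$g(p)\le2\nu+2B\int_0^pg\qquad(0<p\le X-\eta).$$
Neither $\nu$ nor $B$ depends on $p$, and $B$ does not depend on $\delta$. Grönwall's inequality gives $g(X-\eta)\le2\nu e^{2B}$, which is negligible. An unsold item has price $0$, so $\iota\le g(X-\eta)$. ∎

## H Proof of Corollary 1

Apply Lemma 2 with $p=X+\eta$ and $k_0=\lceil\varepsilon/\delta\rceil$. For $\delta\le\eta$,
$$p+\delta-b\le3\eta+2\cdot\mathbf 1\{b<X-\eta\}.$$
The rate of winners with $b<X-\eta$ is negligible, by Proposition 2. A winner with $\tau\ge k_0$ has $1-r^\tau\ge\varepsilon/2$, so by (2) such winners have rate at most $2\omega/\varepsilon$. The rate of stalled bidders is thus at most $12\eta\omega/\varepsilon^3$ plus a negligible term. By Theorem 1, $\omega\le C\delta^{2/3}$. ∎

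## I Proof of Proposition 3

Let $m=\lceil\varepsilon/\delta\rceil$, and let $\mathcal S$ be the event in the statement. Put
$$w=\min\Big\{\frac\eta2,\frac{X\varepsilon}4\Big\},\qquad\alpha=\frac{\varepsilon w}{4\beta},\qquad H=\Big\lceil\frac{\ln(1/X)}\delta\Big\rceil .$$
A bidder with current value at least $X$ has age at most $H$. Choose a constant $\varepsilon'\in(0,\alpha/8]$ such that, for small $\delta$,
$$\lambda\Big(\frac{\varepsilon'}\delta+1\Big)+(H+1)\frac{\lambda\beta\varepsilon'}X\le\frac\alpha{16\delta}.\tag{8}$$
Now fix any $0<\eta'<\min(\eta/2,X)$, and let $p=X+\eta'$. Note that $\alpha$ and $\varepsilon'$ do not depend on $\eta'$.

**The backlog.** Let $Y_t$ count the bidders who arrived before round $t$, have not won before it, and have current value at least $p$ in it. This process is stationary. It is integrable, being bounded by the arrivals of $H$ rounds. Let $A_s$ count the arrivals in rounds $s,\dots,m-1$ with value at least $p$. Always $Y_m\le Y_0+A_0$.

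If all prices in rounds $s,\dots,m-1$ are at least $p$, then each of these rounds has a winner with current value at least $p$. In that case
$$Y_m\le Y_s+A_s-(m-s).\tag{9}$$

**Typical arrivals.** Let $\mathcal T$ be the event that all of the following hold.

- (a) $A_0\le m$, and $A_s\le m-s+\alpha/(8\delta)$ for all $0\le s\le m$.
- (b) At least $\alpha/\delta$ bidders arrive in rounds $0,\dots,\lfloor m/2\rfloor$ with value in $[p,p+w)$.
- (c) In each round $0\le s<m$, at most $\alpha/(8\delta)$ of the bidders who have arrived so far have age below $\varepsilon'/\delta$ or current value in $[p,p+\varepsilon')$.

In (c) we include past winners, with their values discounted as if they had stayed. All the counts are then Poisson. In (a), $\mathbb EA_s\le(1-\eta'/\beta)(m-s)$. In (b), the mean is at least $mw/(2\beta)\ge2\alpha/\delta$. In (c), a current value in $[p,p+\varepsilon')$ at age $k$ requires $r^k\ge X$ and an initial value in an interval of length at most $\varepsilon'/X$, so the mean is bounded by the left side of (8). By Chernoff bounds and a union bound, $\mathbb P(\mathcal T^c)$ is negligible.

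**A drift inequality.** Let $\psi(y)=(y-\alpha/(2\delta))_+$ and $G=\psi(Y_m)-\psi(Y_0)$. By stationarity $\mathbb EG=0$. Since $G\le A_0$, the Cauchy–Schwarz inequality bounds $\mathbb E[G;\mathcal T^c]$ above by a negligible term. On $\mathcal T$ there are three cases.

1. *The event $\mathcal S$ occurs.* The bidders in (b) have values below $X+\eta$, so they do not win in rounds $0,\dots,m-1$. By round $m$ each has lost at least $X(1-e^{-\varepsilon/2})\ge w$ in value, so none is counted in $Y_m$. They can therefore be subtracted from the right side of (9). With (a), this gives $0\le Y_m\le Y_0-\alpha/\delta$. Hence $G\le-\alpha/(2\delta)$.
2. *Some price in rounds $0,\dots,m-1$ is below $p$, and $Y_m>\alpha/(2\delta)$.* Call this part of $\mathcal T$ the event $\mathcal E$. Here $G\le A_0\le m$.
3. *Neither holds.* Then either $\psi(Y_m)=0$, or all these prices are at least $p$ and $Y_m\le Y_0$ by (9) and (a). Hence $G\le0$.

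Taking expectations,
$$\frac\alpha{2\delta}\,\mathbb P(\mathcal S)\le m\,\mathbb P(\mathcal E)+\text{negligible}.\tag{10}$$

**Bounding $\mathbb P(\mathcal E)$.** On $\mathcal E$, let $s$ be the last round before $m$ with $P_s<p$. By (9) and (a),
$$Y_{s+1}\ge Y_m-\frac\alpha{8\delta}\ge\frac{3\alpha}{8\delta}.$$
The bidders counted by $Y_{s+1}$ lost round $s$ with current value at least $p$. Discard those described in (c), and the at most $\varepsilon'/\delta\le\alpha/(8\delta)$ who win within $\varepsilon'/\delta$ rounds after $s$. At least $\alpha/(8\delta)$ remain, and each of them is $(\eta',\varepsilon')$-stalled. They all arrived in rounds $-H,\dots,m-1$. By Corollary 1,
$$\frac\alpha{8\delta}\,\mathbb P(\mathcal E)\le(H+m)\,C\eta'(\varepsilon')^{-3}\delta^{2/3}+\text{negligible}.$$

Since $\delta(H+m)$ is bounded, this and (10) give
$$\limsup_{\delta\to0}\ \delta^{-2/3}\,\mathbb P(\mathcal S)\le C'\eta',$$
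where $C'$ does not depend on $\eta'$. Letting $\eta'\to0$ completes the proof. ∎

## J Proof of Proposition 4

We may assume $u<\min(X,1-X)$. A winner with value at most $X-u$ pays at most $X-u$. So $\lambda\int_0^{X-u}hf\le\mathbb P(P<X-u/2)$, which is negligible by Proposition 2.

For the high values, let $\varepsilon=u/4$ and $m=\lceil\varepsilon/\delta\rceil$, and fix $0<\eta\le\varepsilon/2$. Let $\delta\le\varepsilon/2$. At ages $m,\dots,2m-1$, a tagged bidder with $x\ge X+u$ has current value at least
$$X+u-2\varepsilon-\delta\ge X+\eta+\varepsilon .$$
If she never wins, then either she is $(\eta,\varepsilon)$-stalled, or $P_m,\dots,P_{2m-1}$ are all at least $X+\eta$. By Corollary 1 and Proposition 3,
$$\lambda\int_{X+u}^1(1-h)f\le C\eta\,\varepsilon^{-3}\delta^{2/3}+o(\delta^{2/3}).$$
As $\eta$ is arbitrarily small, the left side is $o(\delta^{2/3})$. The proposition follows from $f\ge1/\beta$. ∎

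## K Proof of Theorem 3

**Bounds on $S$.** By (2), $\int(h-a)\le\beta\omega/\lambda$. With (6), this gives $S\le M+\beta\omega/\lambda\le C\delta^{2/3}$. In the other direction, $0\le a\le1$ and $\int_0^Xa=\Delta(X)$. Under these constraints, $\int_0^X(X-z)a(z)\,dz$ is smallest when $a$ is the indicator of $[X-\Delta(X),X]$. So, by Theorem 2,
$$S\ge\int_0^X(X-z)\,a(z)\,dz\ge\tfrac12\Delta(X)^2\ge c\,\delta^{2/3}.$$

**Bounds on $V$.** We have $V(x)\le\beta\omega/\lambda\le C\delta^{2/3}$. For the lower bound, let $u=x-X$. Since $a$ is non-decreasing and $\lambda\int_x^1f\le1$, equation (2) gives
$$\omega\le\iota+\lambda\beta V(x)+1-a(x).$$
By monotonicity again, and by Proposition 4,
$$1-a(x)\le\frac2u\int_{X+u/2}^x(1-a)\le\frac2u\,V(x)+o(\delta^{2/3}).$$
Now $\iota$ is negligible, and $\omega\ge c\delta^{2/3}$ by Theorem 2. Hence $V(x)\ge c\,u\,\delta^{2/3}$ for small $\delta$.

**The expansion.** By (1) and Proposition 4,
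$$\Delta(x)=\int_0^x(h-\chi)-V(x)=\int_0^1(h-\chi)-V(x)+o(\delta^{2/3}).$$
Since $\lambda\int(h-\chi)f=-\iota$,
$$f(X)\int(h-\chi)=-\frac\iota\lambda+\int(\chi-h)\,(f-f(X)).$$

Write $f(z)-f(X)=(f'(X)+\xi(z))(z-X)$, where $\xi$ is bounded and tends to $0$ at $X$. We have $(\chi-h)(z-X)=|h-\chi|\,|z-X|$. So the last integral is $f'(X)S$, up to an error that is at most
$$S\sup_{|z-X|\le v}|\xi(z)|+\sup|\xi|\int_{|z-X|>v}|h-\chi|$$
for every $v>0$. Divide by $\delta^{2/3}$, let $\delta\to0$ using Proposition 4, and then let $v\to0$. The error is thus $o(\delta^{2/3})$, which proves (4). ∎

## L Proof of Theorem 4

If $f'(X)\le0$, then (4) gives $\Delta(x)\le-V(x)+o(\delta^{2/3})$, and the lower bound on $V(x)$ proves the inequality in item 1. Since $\Delta$ is non-increasing on $[X,1]$, we get $X\le X^*(\delta)<x$ for small $\delta$. This holds for every $x>X$, so $X^*(\delta)\to X$.

For the other items apply Theorem 3 at $x=1$. Its constants $c,C$ depend only on $\lambda$ and $\beta$, and not on $f'(X)$.

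If $f'(X)\ge K$, then $\Delta(1)\ge(cK/\beta-C-o(1))\,\delta^{2/3}$. For a large enough constant $K$ and small $\delta$, this is at least $\delta^{2/3}$. Item 2 follows, because $\Delta(x)\ge\Delta(1)$ for $x\ge X$, and $\mathbb EP-X\le-\Delta(1)$ by Theorem 1.

If $f'(X)\le-K$, then $\Delta(1)\le-(cK/\beta-o(1))\,\delta^{2/3}$. By item 4 of Theorem 1,
$$\mathbb EP-X\ge(cK/\beta-C-o(1))\,\delta^{2/3},$$
which is at least $\delta^{2/3}$ for a large enough constant $K$ and small $\delta$. ∎
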